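# Optimal designs for personalized treatment rules with many elliptical covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider trials that learn a personalized treatment rule from a separate normal linear model in each arm. For two treatments and a fixed number of covariates, Azriel, Rinott and Posch showed that Neyman allocation, which ignores the covariates, is asymptotically optimal. We let the number of covariates grow in proportion to the sample size and assume that their distribution is elliptical. We find the smallest limiting regret of the least squares rule over all designs that do not look at the outcomes. It is attained by a threshold on the subject's Mahalanobis distance. Unless the normalized distance is asymptotically constant, every allocation with fixed probabilities is strictly worse. To catch up, the best fixed allocation needs at most 4/3 times as many subjects when the error variances are equal, and at most 3/2 times as many in general. Both constants are sharp. For any number of treatments, with known intercepts and an isotropic Gaussian prior on the slopes, a partition into concentric shells is asymptotically Bayes among all response-adaptive designs and all decision rules.

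## 1 Introduction

A personalized treatment rule recommends a treatment on the basis of a patient's covariates. When the rule is learned from a trial, the design can be judged by the regret, which is the expected loss to a future patient from following the learned rule instead of the best one. We ask how much regret can be saved by letting the allocation of the trial subjects depend on their covariates.

Azriel, Rinott and Posch (2023), henceforth ARP, studied this question with $n$ subjects, a fixed number $p$ of covariates, and least squares in each arm. For two treatments they found that nothing can be saved to first order. Neyman allocation, with probabilities proportional to the error standard deviations, is asymptotically optimal for every $p$. For three treatments they gave an example in which the optimal design is deterministic.

We show that the two-treatment conclusion changes when $n/p$ has a finite limit, and for elliptical covariates we determine exactly how far it can be improved.

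1. The optimal design gives one treatment to the central subjects and the other to the outlying ones. No outcome-blind design does better in the limit, even if it sees all covariates in advance and searches all $2^n$ assignments (Theorems 4.1 and 4.2).
2. Fixed allocation probabilities are optimal if and only if the normalized Mahalanobis distance has a degenerate limit. They are therefore optimal for normal covariates and suboptimal for multivariate $t$ covariates, even with equal error variances.
3. We find the largest possible gain for every ratio of the error variances (Theorem 4.3). With equal variances it is a factor of 2 in variance and 4/3 in sample size.
4. The phenomenon persists under optimal shrinkage. For $K$ treatments, known intercepts and an isotropic Gaussian prior, concentric shells attain a lower bound valid for all adaptive designs and all rules (Theorem 5.1).

Several earlier works are related. Zhang, Khademi and Song (2020) compute two-arm designs for given covariates. Metelkina and Pronzato (2017) characterize optimal covariate-dependent allocations in fixed dimension. Glemser and Schwabe (2023) show that keeping the points outside an ellipsoid is D-optimal for subsampling a single regression. In high dimension, Kolossov, Montanari and Tandon (2023) study data selection, and Cytrynbaum (2026) studies the limits of covariate balance.

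Technically, the closest work is Dobriban and Sheng (2021). They compute the efficiency of averaged least squares when elliptical data are divided among machines in a given way, and they examine the effect of unequal scales. Equation (4) below, for a given allocation, appears there and goes back to Marchenko and Pastur (1967); see also Rubio and Mestre (2011). What we add is the lower bound over all data-dependent assignments, the form of the optimum, and the sharp constants. The lower bound combines concentration at speed $p^2$ (Guionnet and Zeitouni, 2000) with a union bound over assignments. A similar comparison is used for random matrix discrepancy (Kunisky and Zhang, 2023).

Section 2 defines the model and the designs, and Section 3 describes the precision that an arbitrary assignment can deliver. Section 4 treats two treatments and Section 5 treats $K$ treatments. Section 6 discusses limitations. All proofs are in the Appendix.

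## 2 Problem Statement

Under treatment $k\in\{1,\dots,K\}$, a subject with covariates $X\in\mathbb R^p$ has outcome
$$Y=g_k(X)+\varepsilon,\qquad g_k(x)=\alpha_k+\beta_k^tx,\qquad \varepsilon\sim N(0,\sigma_k^2).$$
The errors are independent of each other and of the covariates. The trial has $n$ subjects with i.i.d. covariates $X_1,\dots,X_n$, and $T=(T_1,\dots,T_n)$ denotes their treatments. For a rule $\widehat\delta$ computed from the trial and an independent future patient $\widetilde X$, the regret is
$$R=E\big[\max_k g_k(\widetilde X)-g_{\widehat\delta(\widetilde X)}(\widetilde X)\big].$$
Throughout, $K$ and the $\sigma_k>0$ are fixed, $p\to\infty$, and $n/p\to\kappa\in(0,\infty)$.

**Covariates.** The covariates are elliptical with known center and shape. After an affine change of coordinates,
$$X=\sqrt A\,Z,$$
where $Z$ is uniform on the sphere of radius $\sqrt p$ and is independent of $A=\|X\|^2/p>0$. We assume that the law $H_p$ of $A$ converges weakly to a law $H$ on $(0,\infty)$, and that $\int\sqrt a\,dH_p\to\int\sqrt a\,dH<\infty$. In limiting formulas $A$ has law $H$.

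Normal covariates give a point mass $H$. Multivariate $t$ covariates with more than one degree of freedom give a continuous $H$. Every $H$ with compact support in $(0,\infty)$ arises from covariates that, after rescaling, have a bounded density on the unit cube, as ARP assume.

Let $a_p(\cdot)$ and $a(\cdot)$ be the quantile functions of $H_p$ and $H$. Write $A_i=a_p(U_i)$, where $U_i$ is the uniformly distributed percentile of $A_i$, with ties broken at random.

**Designs.** A *radial allocation* $\pi$ independently gives subject $i$ treatment $k$ with probability $\pi_k(U_i)$. Put $\nu_k=\int_0^1\pi_k(u)\,du$, and let $\mu_k^\pi$ be the image of the measure $\kappa\pi_k(u)\,du$ under $a(\cdot)$. By the Radon–Nikodym theorem, every decomposition $\kappa H=\mu_1+\dots+\mu_K$ into nonnegative measures arises in this way. Two allocations are *equivalent* if they have the same measures $\mu_k^\pi$. For continuous $H$, equivalent allocations agree almost everywhere.

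A radial allocation is *fixed* if every $\pi_k$ is constant. It is a *shell allocation* if every $\pi_k$ is the indicator of an interval, possibly empty.

Our lower bounds cover two much larger classes.

- In an *outcome-blind design*, $T$ is any function of $X_1,\dots,X_n$ and independent randomization. This includes all allocation functions of ARP, as well as matching, minimization and rerandomization.
- In an *adaptive design*, all covariates are seen first and the subjects are then treated one at a time. The next subject and treatment may depend on everything observed so far and on independent randomization.

## 3 The precision of an arbitrary assignment

Fix a positive definite $K\times K$ matrix $\Lambda$, and let $e_k$ be the unit vectors of $\mathbb R^K$. Define
$$P(T)=\Big(p\Lambda\otimes I_p+\sum_{i=1}^n\sigma_{T_i}^{-2}\,e_{T_i}e_{T_i}^t\otimes X_iX_i^t\Big)^{-1},\qquad S_n(T)=\big(\operatorname{tr}P_{kl}(T)\big)_{k,l\le K},\tag{1}$$
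where $P_{kl}$ are the $p\times p$ blocks. In Section 4 this matrix bounds the covariance of least squares from below. In Section 5 it is a posterior covariance.

For $t\in[0,\infty)^K$ and finite measures $\mu=(\mu_1,\dots,\mu_K)$ on $(0,\infty)$, set
$$S(t)=(\Lambda+\operatorname{diag}t)^{-1},\qquad F_k(t;\mu)=\int\frac{a}{\sigma_k^2+aS_{kk}(t)}\,\mu_k(da).\tag{2}$$

**Lemma 3.1.** *The equation $t=F(t;\mu)$ has a unique solution $t(\mu)\in[0,\infty)^K$. If $\mu^m\to\mu$ weakly and $t^m\in[0,\infty)^K$ satisfy $t^m-F(t^m;\mu^m)\to0$, then $t^m\to t(\mu)$.*

Write $t(\pi)=t(\mu^\pi)$ and $S_\pi=S(t(\pi))$. The next theorem shows that using the directions $Z_i$ in the assignment has no first-order effect on $S_n$.

**Theorem 3.2.** *Under the assumptions of Section 2, the following limits hold in probability.*

*(a) $\max_{T\in\{1,\dots,K\}^n}\inf_\pi\|S_n(T)-S_\pi\|\to0$, where the infimum is over radial allocations.*

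*(b) If $T$ is generated by a radial allocation $\pi$, then $S_n(T)\to S_\pi$.*

It remains to optimize over radial allocations. In the next theorem we also allow $\Lambda=0$. In that case we consider only allocations with $\kappa\nu_k>1$ for all $k$, and $t(\pi)$ denotes the unique positive solution of $t=F(t;\mu^\pi)$; see (4).

**Theorem 3.3.** *Let $J$ be a set of treatments. Let $\mathcal U$ be a continuously differentiable function of $(t_k)_{k\in J}\in(0,\infty)^J$ whose gradient is nonnegative and never zero. Suppose that $\pi$ maximizes $\mathcal U(t(\pi))$ among radial allocations with $\{k:\nu_k>0\}=J$. Then $\pi$ is equivalent to a shell allocation.*

*More precisely, put $s_k=S_{kk}(t(\pi))/\sigma_k^2$ and let $k\ne l$ be in $J$. If $s_k<s_l$, the support of $\mu_k^\pi$ lies weakly to the right of that of $\mu_l^\pi$. If $s_k=s_l$, then $\mu_k^\pi+\mu_l^\pi$ is concentrated at one point.*

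The last assertion is what rules out balanced randomization, even when the problem is symmetric in the treatments.

## 4 The case of two treatments

### 4.1 The limiting regret and the optimal design

Let $K=2$ and $\kappa>2$. Assume that $\alpha_1-\alpha_2\to\alpha\in\mathbb R$ and $\|\beta_1-\beta_2\|\to b\in(0,\infty)$. As in ARP, the rule fits each arm by least squares with an intercept and recommends the treatment with the larger fitted value. If either design matrix is rank deficient, the rule tosses a coin.

With $G\sim N(0,1)$ independent of $A$, and $\Phi$ the standard normal distribution function, define
$$\rho(v)=E\left[|\alpha+b\sqrt A\,G|\;\Phi\left(-\frac{|\alpha+b\sqrt A\,G|}{\sqrt{Av}}\right)\right].\tag{3}$$
This function is continuous and strictly increasing on $[0,\infty]$.

Let $\psi(y)=y/(1+y)$. For a radial allocation, let $s_k$ be the solution of
$$\int\psi(as_k)\,\mu_k^\pi(da)=1,\tag{4}$$
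with $s_k=\infty$ if $\kappa\nu_k\le1$. This is the fixed point equation of Section 3 with $\Lambda=0$ and $t_k=1/(\sigma_k^2s_k)$. Put
$$v(\pi)=\sigma_1^2s_1+\sigma_2^2s_2,\qquad v^*(\kappa)=\inf_{\pi\text{ radial}}v(\pi),\qquad v^0(\kappa)=\min_{\pi\text{ fixed}}v(\pi).$$

**Theorem 4.1.** *Under the above assumptions, the least squares rule satisfies the following.*

*(a) For every radial allocation $\pi$, $R\to\rho(v(\pi))$.*

*(b) The infimum $v^*(\kappa)$ is attained, and every sequence of outcome-blind designs has $\liminf R\ge\rho(v^*(\kappa))$.*

**Theorem 4.2.** *Every minimizer of $v$ is equivalent to a shell allocation. If $\sigma_1\neq\sigma_2$, the outer shell receives the treatment with the larger variance. Moreover, $v^*(\kappa)=v^0(\kappa)$ if and only if $H$ is a point mass.*

The optimal design is thus found by a search over one threshold. It depends on $H$, $\kappa$ and $\sigma_1/\sigma_2$, but not on the regression coefficients. For nondegenerate $H$ it improves on every fixed allocation at all $\alpha$ and all $b>0$ simultaneously.

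Equation (4) suggests why. The quantity $\psi(A_is_k)$ plays the role of the leverage of subject $i$, and the leverages in each arm must sum to $p+1$. An extreme subject has leverage near one in either arm, whereas a central subject has leverage roughly proportional to $s_k$. Extreme subjects are therefore relatively more useful in the more precise arm.

For standard normal covariates, (4) gives $s_k=1/(\kappa\nu_k-1)$, and hence
$$v^*(\kappa)=\frac{(\sigma_1+\sigma_2)^2}{\kappa-2},\qquad \nu_k=\frac1\kappa+\Big(1-\frac2\kappa\Big)\frac{\sigma_k}{\sigma_1+\sigma_2}.$$
The ideal regret of ARP under Neyman allocation corresponds to $v=(\sigma_1+\sigma_2)^2/(\kappa EA)$. With normal covariates the discrepancy amounts to $2p$ subjects, and by Theorem 4.1(b) no method of covariate balancing recovers a positive fraction of them.

### 4.2 Sharp bounds on the gain

Let $r=\max(\sigma_1/\sigma_2,\sigma_2/\sigma_1)$ and $\bar r=\min(r,2)$, and put
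$$c_r=\frac{(1+\bar r)^2}{2+\bar r^2}.$$
This constant increases from $4/3$ at $r=1$ to $3/2$ at $r=2$.

**Theorem 4.3.** *For every $H$ and every $\kappa>2$,*
$$\text{(a)}\quad v^0(\kappa)\le\frac{(1+r)^2}{2}\,v^*(\kappa),\qquad\qquad\text{(b)}\quad v^0(c_r\kappa)\le v^*(\kappa).$$
*For each $r$, both constants are the smallest that are valid for all $H$ and $\kappa$, even if $H$ is restricted to two-point distributions.*

By (b), a fixed allocation with $c_rn$ subjects asymptotically matches every outcome-blind design with $n$ subjects. The examples that approach $c_r$ have $\kappa\to\infty$. Thus no number of subjects per covariate makes fixed allocation nearly optimal uniformly over covariate distributions.

When $\alpha=0$, integration by parts in (3) gives
$$\rho(v)=\frac{b\,E\sqrt A}{\sqrt{2\pi}}\Big(1-\frac{b}{\sqrt{b^2+v}}\Big).$$
This function is concave and vanishes at zero, and $b\rho(v)$ tends to a positive multiple of $v$ as $b\to\infty$. For $\alpha=0$, therefore, $(1+r)^2/2$ is also the sharp bound on the ratio of the limiting regrets. With equal variances, a threshold design can save almost half of the regret and no more.

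### 4.3 A numerical example

Take $\kappa=10$. Let $A=1$ for 90% of the population and $A=\ell$ for the rest, so that (4) is at most quadratic. Table 1 compares Neyman allocation with a shell allocation that gives treatment 1 to the outermost fraction $\nu_1$ of the subjects. The fractions are round numbers, so the reductions are lower bounds on the optimal ones.

| $(\sigma_1,\sigma_2)$ | $\ell$ | $v$, Neyman | $\nu_1$ | $v$, shell | reduction |
|---|---|---|---|---|---|
| (1, 1) | 9 | 0.362 | 0.40 | 0.359 | 1% |
| (1, 1) | 25 | 0.309 | 0.35 | 0.297 | 4% |
| (1, 1) | 100 | 0.270 | 0.30 | 0.235 | 13% |
| (2, 1) | 9 | 0.820 | 0.55 | 0.765 | 7% |
| (2, 1) | 25 | 0.694 | 0.50 | 0.594 | 14% |
| (2, 1) | 100 | 0.587 | 0.40 | 0.418 | 29% |

*Table 1: Limiting values of $v$ with ten subjects per covariate.*

## 5 $K$ Treatments

### 5.1 A lower bound for all adaptive designs and all rules

ARP mention sequential Bayesian designs as a possible extension. We now optimize over these designs and over the decision rule.

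Let the intercepts be fixed and known. Give the stacked slopes $(\beta_1,\dots,\beta_K)$ the prior $N(0,\Omega\otimes I_p/p)$, where $\Omega$ is a positive definite $K\times K$ matrix. Off-diagonal entries of $\Omega$ allow for prognostic effects shared by the arms. The Bayes regret is the prior average of $R$.

Take $\Lambda=\Omega^{-1}$ in Section 3. For a positive semidefinite matrix $C$, define
$$W(C)=E\max_k(\alpha_k+\sqrt A\,\xi_k),\qquad \xi\sim N(0,C)\text{ independent of }A.$$

**Theorem 5.1.** *In this setting, for every $K\ge2$ and $\kappa>0$, the infimum of the Bayes regret over all adaptive designs and all rules converges to*
$$W(\Omega)-\max_{\pi\text{ radial}}W(\Omega-S_\pi).\tag{5}$$
*A radial allocation followed by the posterior mean rule attains this limit if and only if it is a maximizer in (5). Every maximizer is equivalent to a shell allocation. In particular, if $H$ is not a point mass, no fixed allocation that uses two or more treatments attains (5), whatever rule is used.*

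### 5.2 The gain in least squares precision

For any $K$, the proof of Theorem 4.1(a) shows that $\sigma_k^2s_k$, with $s_k<\infty$ given by (4), is the limiting total conditional variance of the least squares slopes in arm $k$. Matching all these variances at once leads to the harmonic numbers.

**Proposition 5.2.** *Suppose that a radial allocation has finite $s_1,\dots,s_K$ at ratio $\kappa$. Then some fixed allocation at ratio $(1+\frac12+\dots+\frac1K)\kappa$ makes every $s_k$ at least as small. No smaller factor works for all $H$, $\kappa$ and $\pi$.*

## 6 Discussion

With few covariates, random allocation gives each arm an almost exact multiple of the population information matrix, and the matrix inequality of ARP shows that this cannot be improved for two arms. With proportionally many elliptical covariates, the precision is governed by (4), and it pays to sort the subjects by their distance from the center. The gain is small for mild heterogeneity and equal variances, and Theorem 4.3 bounds it in all cases.

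Our results are limits, without rates of convergence. They assume normal errors and elliptical covariates of known shape, and Section 5.1 also assumes known intercepts. The sharp constants are proved for least squares only. Finally, the arms of a shell design do not overlap, so the design relies on the linear model. An investigator who prefers to randomize can read Theorem 4.3(b) as the exact worst-case cost of doing so in this model.

## Appendix: Proofs

We write $\preceq$ for the positive semidefinite order. We represent $Z_i=\sqrt p\,G_i/\|G_i\|$ with independent $G_i\sim N(0,I_p)$, and use the following standard facts.

- **(F1)** $\max_{i\le n}\big|\|G_i\|^2/p-1\big|\to0$ in probability.
- **(F2)** For a fixed $p\times p$ matrix $M$, the form $G_i^tMG_i$ has mean $\operatorname{tr}M$ and variance at most $2p\|M\|^2$. Hence $Z^tMZ=\operatorname{tr}M+o_P(1)$ if $M$ is independent of $Z$ and $\|M\|=O_P(1/p)$.
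- **(F3)** If $h$ is an $\ell$-Lipschitz function of a standard normal vector, then $P(|h-Eh|>x)\le2e^{-x^2/(2\ell^2)}$.
- **(F4)** For $m\ge p$, all singular values of an $m\times p$ standard normal matrix are within $\sqrt p+x$ of $\sqrt m$, with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

The assumptions on $H_p$ imply that $\sqrt{a_p}\to\sqrt a$ almost everywhere and in $L^1[0,1]$.

### Proof of Lemma 3.1

The map $F$ is continuous and nondecreasing in $t$. Put $y=\Lambda_{kk}+t_k$. Since $S_{kk}(t)\ge1/y$,
$$F_k(t;\mu)\le y\int\psi\big(a/(\sigma_k^2y)\big)\,\mu_k(da)=o(t_k)\qquad(t_k\to\infty).\tag{6}$$
This holds uniformly along any weakly convergent sequence of measures. Hence $F$ maps a large cube $[0,M]^K$ into itself and has a fixed point.

For uniqueness we follow Yates (1995). At a fixed point, $t_k>0$ exactly when $\mu_k\ne0$. Suppose that $t,t'$ are fixed points and that $c=\max t_k'/t_k>1$, the maximum being over these coordinates. Since $S(ct)\succeq S(t)/c$, each such coordinate satisfies
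$$t_k'=F_k(t')\le F_k(ct)<cF_k(t)=ct_k,$$
a contradiction. Thus $t'\le t$, and by symmetry $t'=t$.

Finally, $t^m$ is bounded by (6). On bounded sets of $t$, the integrand in (2) is bounded, continuous in $a$, and Lipschitz in $t$ uniformly in $a$. Every limit point of $t^m$ therefore solves $t=F(t;\mu)$. ∎

### Proof of Theorem 3.2

Constants in this proof do not depend on $p$ or $T$.

*Step 1: reductions.* By (F1), replacing each $Z_i$ by $G_i$ changes $P(T)$ by a factor $1+o_P(1)$ in the order $\preceq$, simultaneously for all $T$. The same is then true of $S_n(T)$, which is bounded by $\Lambda^{-1}$.

Next replace $A_i$ by $A_i\wedge L$, where $L=\log p$. This changes $pP(T)$ by a matrix of bounded norm and of rank at most $\#\{i:A_i>L\}=o_P(p)$. So $S_n(T)$ changes by $o_P(1)$, uniformly in $T$. We keep the notation $S_n$ after both replacements.

Put $\mu_k^T=p^{-1}\sum_{i:T_i=k}\delta_{A_i\wedge L}$. The sum $\sum_k\mu_k^T$ does not depend on $T$ and converges weakly to $\kappa H$ in probability. Under a radial allocation, also $\mu_k^T\to\mu_k^\pi$ in probability. Arguing along subsequences, we may assume that these limits hold almost surely. We condition on the $A_i$, and for (b) also on $T$. The $G_i$ remain independent standard normal vectors.

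*Step 2: concentration.* Fix $T$, and set
$$w_i=\frac{A_i\wedge L}{\sigma_{T_i}^2},\qquad y_i=\frac{e_{T_i}\otimes G_i}{\sqrt p},\qquad Q=(\Lambda\otimes I+BB^t)^{-1},$$
where $B$ has columns $\sqrt{w_i}\,y_i$. Then $S_{n,kl}=p^{-1}\operatorname{tr}Q_{kl}$.

We have $\|Q\|\le\|\Lambda^{-1}\|$ and $\|QB\|^2=\|QBB^tQ\|\le\|Q\|$. Since $dQ=-Q(dB\,B^t+B\,dB^t)Q$,
$$|dS_{n,kl}|\le p^{-1/2}\|dQ\|_F\le Cp^{-1/2}\|dB\|_F\le\frac{C\sqrt L}{p}\Big(\sum_i\|dG_i\|^2\Big)^{1/2}.$$
Let $\bar S=\bar S(T)$ be the mean of $S_n(T)$. By (F3) and the union bound, for every $x>0$,
$$P\Big(\max_T\max_{k,l}|S_{n,kl}(T)-\bar S_{kl}(T)|>x\Big)\le2K^{n+2}e^{-cx^2p^2/L}\to0.\tag{7}$$

*Step 3: the mean.* Let $Q^{(i)}$ be $Q$ with subject $i$ omitted, and put $q_{i,kl}=p^{-1}G_i^tQ^{(i)}_{kl}G_i$. The Sherman–Morrison formula gives
$$y_i^tQ=\frac{y_i^tQ^{(i)}}{1+w_iy_i^tQ^{(i)}y_i}.$$
Taking block traces in $(\Lambda\otimes I)Q+\sum_iw_iy_iy_i^tQ=I$ and dividing by $p$, we obtain
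$$(\Lambda S_n)_{kl}+\frac1p\sum_{i:T_i=k}\frac{w_iq_{i,kl}}{1+w_iq_{i,kk}}=1\{k=l\}.$$

We have $E|q_{i,kl}-\bar S_{kl}|\le C/\sqrt p$. This follows from (F2), from the fact that $Q-Q^{(i)}$ has rank one and bounded norm, and from the Lipschitz bound in Step 2. The denominators above are at least one, and $w_i\le CL$. Taking expectations therefore gives
$$(\Lambda+\operatorname{diag}\hat t)\,\bar S=I+O(L^2/\sqrt p),\qquad \hat t_k:=\int\frac{a}{\sigma_k^2+a\bar S_{kk}}\,\mu_k^T(da).$$
Consequently, uniformly in $T$,
$$\bar S=S(\hat t)+O(L^2/\sqrt p),\qquad \hat t=F(\hat t;\mu^T)+O(L^4/\sqrt p).$$

*Step 4: conclusion.* Along any sequence of assignments the measures $\mu^T$ are tight. Every subsequential limit sums to $\kappa H$, so it equals $\mu^\pi$ for some $\pi$. By Step 3 and Lemma 3.1, $\bar S(T)\to S_\pi$ along that subsequence. Hence $\max_T\inf_\pi\|\bar S(T)-S_\pi\|\to0$, and (7) gives (a). In (b), the limit of $\mu^T$ is the given $\mu^\pi$. ∎

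### Proof of Theorem 3.3

Write $t=t(\pi)$ and $S=S(t)$. Indices below range over $J$. The fixed point equation reads
$$t_k=S_{kk}^{-1}\int\psi(as_k)\,d\mu_k^\pi.$$

*Step 1: a first-order condition.* Since $\partial S_{kk}/\partial t_l=-S_{kl}^2$, the Jacobian of $F$ with respect to $(t_k)_{k\in J}$ is $DB$, where
$$B=(S_{kl}^2)_{k,l\in J},\qquad D=\operatorname{diag}(d_k),\qquad d_k=S_{kk}^{-2}\int\psi(as_k)^2\,d\mu_k^\pi.$$
The matrix $B$ is positive definite by the Schur product theorem. From $\operatorname{diag}t\preceq S^{-1}$ we get $\sum_lS_{kl}^2t_l\le S_{kk}$. Since $\psi<1$,
$$(DBt)_k\le d_kS_{kk}<t_k.$$
The entrywise nonnegative matrix $DB$ therefore has spectral radius less than one. It follows that
$$B^{-1}-D\ \text{ is positive definite}.\tag{8}$$
It also follows that the vector $\gamma=(I-BD)^{-1}\nabla\mathcal U(t)$ is nonnegative and nonzero. Put $\lambda_k=\gamma_k/S_{kk}$.

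Let $\pi'$ be any radial allocation that uses only treatments in $J$. By the implicit function theorem and uniqueness of the fixed point, the right derivative of $\mathcal U(t(\pi+\epsilon(\pi'-\pi)))$ at $\epsilon=0$ is
$$\kappa\int_0^1\sum_k\big(\pi_k'(u)-\pi_k(u)\big)\,\lambda_k\psi(a(u)s_k)\,du.$$
This is at most zero for every $\pi'$. Hence, for almost every $u$,
$$\pi_k(u)>0\quad\Longrightarrow\quad\lambda_k\psi(a(u)s_k)=\max_{l\in J}\lambda_l\psi(a(u)s_l).\tag{9}$$

Every treatment in $J$ is used. So (9) shows that all $\lambda_k$ are positive, and that $s_k=s_l$ implies $\lambda_k=\lambda_l$. If $s_k<s_l$, the ratio $\psi(as_k)/\psi(as_l)$ is strictly increasing in $a$, and (9) gives the asserted order of the supports.

*Step 2: ties.* Suppose that $s_k=s_l=s$ with $k\ne l$, and that $m=\mu_k^\pi+\mu_l^\pi$ is not concentrated at one point. Abbreviate $\psi=\psi(as)$, and put
$$\theta=\frac{\int\psi\,d\mu_k^\pi}{\int\psi\,dm}\in(0,1),\qquad\bar\psi=\frac{\int\psi^2\,dm}{\int\psi\,dm}.$$
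For small $|\epsilon|$, divide $m$ anew by setting
$$d\mu_k'=\big(\theta+\epsilon(\psi-\bar\psi)\big)\,dm,\qquad\mu_l'=m-\mu_k',$$
and leave the other arms unchanged. The integrals of $\psi$ in arms $k$ and $l$ are preserved. The new allocation thus has the same $t$ and is also optimal.

The integral $\int\psi^2\,d\mu_k'$ is affine in $\epsilon$, with slope $\int(\psi-\bar\psi)^2\psi\,dm>0$. We can therefore choose $\epsilon$ so that
$$\tau:=\int\psi^2\,d\mu_k'-\int\psi^2\,d\mu_k^\pi\ne0.$$

Let $D'$ and $\gamma'$ belong to the new allocation, and put $w=e_k/S_{kk}-e_l/S_{ll}$. Step 1 applies to both allocations, so $w^t\gamma=w^t\gamma'=0$. Also $(B^{-1}-D')\gamma'=(B^{-1}-D)\gamma$, since both sides equal $B^{-1}\nabla\mathcal U(t)$. Thus
$$(B^{-1}-D')(\gamma'-\gamma)=(D'-D)\gamma=\tau\lambda_kw.$$
Multiplying by $(\gamma'-\gamma)^t$ and using (8) for $D'$ gives $\gamma'=\gamma$. Then $\tau\lambda_kw=0$, a contradiction.

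*Step 3: shells.* For any two treatments in $J$, one support now lies weakly to the right of the other. List the treatments in this order, and give them consecutive subintervals of $[0,1]$ of lengths $\nu_k$. This shell allocation is equivalent to $\pi$. ∎

### Proof of Theorem 4.1

Let $\Delta=g_1-g_2$ and $z(x)=(1,x^t)^t$, and put
$$M_k=\sum_{i:T_i=k}z(X_i)z(X_i)^t,\qquad N_k=\sum_{i:T_i=k}X_iX_i^t.$$
Under an outcome-blind design, the fitted difference is normal given the covariates and $T$. Hence
$$R=E\left[|\Delta(\widetilde X)|\,\Phi\left(-\frac{|\Delta(\widetilde X)|}{\widehat V(\widetilde X)^{1/2}}\right)\right],\qquad\widehat V(x)=\sum_{k=1}^2\sigma_k^2\,z(x)^tM_k^{-1}z(x),\tag{10}$$
where $\widehat V=\infty$ if some $M_k$ is singular. The pair $(\widetilde A,\Delta(\widetilde X))$ converges in law to $(A,\alpha+b\sqrt A\,G)$, and $|\Delta(\widetilde X)|$ is uniformly integrable.

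*Lower bounds.* Take $\Lambda=\epsilon I$ in (1), so that $P_{kk}=(p\epsilon I+\sigma_k^{-2}N_k)^{-1}$. In the identity $z^tM_k^{-1}z=\max_h(2h^tz-h^tM_kh)$, restrict the first coordinate of $h$ to zero. This gives
$$\sigma_k^2z(x)^tM_k^{-1}z(x)\ge\sigma_k^2x^tN_k^{-1}x\ge x^tP_{kk}x.$$
Since $\|P_{kk}\|\le1/(\epsilon p)$, (F2) yields
$$\widehat V(\widetilde X)\ge\widetilde A\,\big(\operatorname{tr}S_n(T)+o_P(1)\big).\tag{11}$$

For this $\Lambda$ we have $\operatorname{tr}S_\pi=v_\epsilon(\pi):=\sum_k\sigma_k^2s_k^\epsilon$, where
$$\int\psi(as_k^\epsilon)\,d\mu_k^\pi=1-\epsilon\sigma_k^2s_k^\epsilon.\tag{12}$$
As $\epsilon\downarrow0$, $s_k^\epsilon$ increases to $s_k$, whether finite or not. Under a radial allocation, (10), (11) and Theorem 3.2(b) therefore give $\liminf R\ge\rho(v(\pi))$. For arbitrary outcome-blind designs, Theorem 3.2(a) gives $\liminf R\ge\rho(v_\epsilon^*)$, where $v_\epsilon^*=\inf_\pi v_\epsilon(\pi)\le v^*(\kappa)<\infty$.

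Choose $\pi^\epsilon$ with $v_\epsilon(\pi^\epsilon)\le v^*_\epsilon+\epsilon$. The decompositions of $\kappa H$ form a weakly compact set. Along a sequence $\epsilon\downarrow0$, the measures of $\pi^\epsilon$ therefore converge to some $\mu^\pi$, and the corresponding $s_k^\epsilon$ converge to finite limits. By (12), these limits solve (4). Thus $v(\pi)=\lim v_\epsilon^*\le v^*(\kappa)$. So $\pi$ is a minimizer and $v_\epsilon^*\to v^*(\kappa)$ along the sequence, which proves (b).

*Upper bound.* By (10) we always have $\limsup R\le\rho(\infty)$. We may therefore assume $\kappa\nu_k>1$ for both $k$. We claim that for some $c>0$,
$$M_k\succeq cpI\quad\text{with probability tending to one.}\tag{13}$$

For small $\delta>0$, with probability tending to one, arm $k$ contains $\lceil(1+\delta)p\rceil$ subjects with $A_i\in[\delta,1/\delta]$. Keep only these subjects and condition on all $A_i$ and $T_i$. Multiply the row $z(X_i)^t$ by $\|G_i\|/\sqrt{pA_i}$. By (F1) these factors are bounded with probability tending to one, and the resulting matrix is within $o_P(\sqrt p)$ in norm of $[w,\mathbf G]$. Here $w_i=A_i^{-1/2}$ and $\mathbf G$ is a standard normal matrix.

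Apply (F4) to $\mathbf G$ and to its projection on $w^\perp$. With probability tending to one, for all $(h_0,h)$,
$$\|h_0w+\mathbf Gh\|\ge c'\sqrt p\,\|h\|,\qquad\sqrt{\delta p}\,|h_0|\le\|h_0w+\mathbf Gh\|+C\sqrt p\,\|h\|.$$
These inequalities prove (13).

On the event (13), $\|M_k^{-1}\|\le1/(cp)$. The lower right block of $M_k^{-1}$ differs from $N_k^{-1}$ by a matrix of rank at most one and norm $O(1/p)$. By (F2),
$$z(\widetilde X)^tM_k^{-1}z(\widetilde X)=\widetilde A\operatorname{tr}N_k^{-1}+o_P(1).$$
Since $N_k\succeq cpI$, we also have
$$\operatorname{tr}P_{kk}\le\sigma_k^2\operatorname{tr}N_k^{-1}\le(1+\epsilon\sigma_k^2/c)\operatorname{tr}P_{kk}.$$
Apply Theorem 3.2(b) and let $\epsilon\downarrow0$ to obtain $\operatorname{tr}N_k^{-1}\to s_k$ in probability. Thus $\widehat V(\widetilde X)=\widetilde A\,v(\pi)+o_P(1)$, and (10) gives (a). ∎

### Proof of Theorem 4.2

Apply Theorem 3.3 with $\Lambda=0$ and $\mathcal U(t)=-1/t_1-1/t_2$, so that $\mathcal U(t(\pi))=-v(\pi)$. This gives the first assertion.

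If $H$ is a point mass, allocations with the same $\nu_k$ are equivalent, and the other assertions are immediate.

Otherwise, a fixed allocation using both arms gives both the distribution $H$. It is then not equivalent to a shell allocation, so $v^0>v^*$. Theorem 3.3 also gives $s_1\ne s_2$ at a minimizer. Exchanging $\pi_1$ and $\pi_2$ exchanges $s_1$ and $s_2$. Hence the arm with the larger variance has the smaller $s_k$, and it occupies the outer shell. ∎

### Proof of Theorem 4.3

Put $\eta(s)=\kappa E\psi(As)$, an increasing function. By (4), a fixed allocation at ratio $c\kappa$ with finite $s_k$ satisfies
$$c\nu_k=1/\eta(s_k),\qquad\text{and so}\qquad c=\sum_k1/\eta(s_k).\tag{14}$$
Conversely, any positive values $s_k$ are realized by the $c$ and $\nu_k$ that (14) defines. In particular, $v^0$ is nonincreasing.

*The bound (a).* Define $\bar s$ by $\eta(\bar s)=2$. Adding the two equations (4) gives $\eta(\max_ks_k)\ge2$ for every radial allocation. Hence $v^*\ge\bar s\min_k\sigma_k^2$.

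Let $g(y)=\eta(1/y)=\kappa E[A/(A+y)]$. The Cauchy–Schwarz inequality gives $2g'^2\le gg''$, so $1/g$ is concave. The numbers
$$y_k=\frac{2\sigma_k}{(\sigma_1+\sigma_2)\bar s}$$
have average $1/\bar s$, and therefore $1/g(y_1)+1/g(y_2)\le1$. By (14),
$$v^0(\kappa)\le\sum_k\sigma_k^2/y_k=(\sigma_1+\sigma_2)^2\bar s/2,$$
and (a) follows.

*Sharpness of (a).* Take $\sigma_1=r$, $\sigma_2=1$ and $\kappa=2+\epsilon+\epsilon^2$. Let $\kappa H$ have mass $1+\epsilon^2$ at $\epsilon^{-2}$ and mass $1+\epsilon$ at $1$. Giving the first level to arm 1 and the second to arm 2 yields $s_1=1$ and $s_2=1/\epsilon$. Thus $v^*\le r^2+1/\epsilon$.

Here $\eta(s)\le\kappa-(1+\epsilon)/(1+s)$. A fixed allocation with finite $v$ has $\eta(s_1)+\eta(s_2)=1/\nu_1+1/\nu_2\ge4$. Consequently $\sum_k1/(1+s_k)\le2\epsilon$. By Cauchy–Schwarz,
$$v^0+r^2+1\ge\frac{(1+r)^2}{2\epsilon}.$$
Letting $\epsilon\downarrow0$ shows that the constant in (a) cannot be lowered.

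*The bound (b).* Take a minimizer of $v$ and label the arms so that $s_1\le s_2$. Equation (4), with the monotonicity and concavity of $\psi$, gives
$$\eta(s)\ge1+s/s_2\qquad(s_1\le s\le s_2).\tag{15}$$
Let $q=\sigma_1/\sigma_2$, and choose
$$(x_1,x_2)=\begin{cases}\left(\dfrac1{1+q^2},\ \dfrac1{1+q^2}\right),&q<1,\\[2mm]\left(\dfrac{2-q}{q(1+q)},\ \dfrac{1-q+q^2}{1+q}\right),&1\le q\le2,\\[2mm](0,1),&q>2.\end{cases}$$
In each case $x_k\in[0,1]$ and $q^2x_1+x_2=1$. The sum $\sum_k1/(1+x_k)$ is at most $4/3$ in the first case and equals $c_r$ in the other two.

Set $s_k'=(1-x_k)s_1+x_ks_2$. Then $\sum_k\sigma_k^2s_k'=v^*(\kappa)$, and (15) gives $\eta(s_k')\ge1+x_k$. By (14), a fixed allocation realizes $(s_1',s_2')$ at a ratio of at most $c_r\kappa$.

*Sharpness of (b).* Take $\sigma_1=r$, $\sigma_2=1$ and $\kappa=N+2+1/N$. Let $\kappa H$ have mass $1+1/N$ at $N^3$ and mass $N+1$ at $1$. Giving the first level to arm 1 and the second to arm 2 yields $s_1=N^{-2}$ and $s_2=N^{-1}$. Thus $Nv^*(\kappa)\le1+r^2/N$.

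Suppose that a fixed allocation at ratio $c\kappa$ has $v\le v^*(\kappa)$, and let $x_k=Ns_k$ for this allocation. Then $\bar r^2x_1+x_2\le1+r^2/N$. Since $\eta(s)\le(1+1/N)(1+Ns)$, equation (14) and Cauchy–Schwarz give
$$c\ge\frac{N}{N+1}\sum_k\frac1{1+x_k}\ge\frac{N}{N+1}\cdot\frac{(1+\bar r)^2}{2+\bar r^2+r^2/N}.$$
The right side tends to $c_r$ as $N\to\infty$. ∎

### Proof of Theorem 5.1

*The limit.* The allocation probabilities of an adaptive design depend only on observed quantities, so they cancel in Bayes' formula. The posterior of the slopes is therefore normal with covariance $P(T)$, where $T$ is the realized assignment. Let $m_1,\dots,m_K$ be the posterior means. The Bayes rule maximizes $\alpha_k+m_k^tx$.

Let $C_\beta=(\beta_k^t\beta_l)$ and $C_m=(m_k^tm_l)$. We have
$$E\|C_\beta-\Omega\|=O(p^{-1/2}),\qquad E[C_\beta\mid\text{data}]=C_m+S_n(T).$$
By Jensen's inequality, uniformly over designs,
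$$E\|C_m-(\Omega-S_n(T))\|=O(p^{-1/2}).\tag{16}$$

For fixed vectors $h_1,\dots,h_K$ with Gram matrix $C$, the vector $(h_k^tZ)_k$ has the law of $C^{1/2}$ applied to the first $K$ coordinates of $Z$. The Gaussian representation of $Z$ and the $L^1$ convergence of $\sqrt{a_p}$ give, uniformly in the $h_k$,
$$E\max_k(\alpha_k+h_k^t\widetilde X)=W(C)+o(1)\,\|C\|^{1/2}.$$
Moreover, $|W(C)-W(C')|$ is at most a constant times $\|C^{1/2}-C'^{1/2}\|\le\|C-C'\|^{1/2}$.

Apply these facts to the $\beta_k$ and to the $m_k$, and use (16). The Bayes regret of the Bayes rule equals
$$W(\Omega)-E\,W(\Omega-S_n(T))+o(1),$$
uniformly over adaptive designs. Since $0\preceq S_n(T)\preceq\Omega$, Theorem 3.2(a) gives the lower bound (5). By Theorem 3.2(b), a radial allocation $\pi$ has limiting Bayes regret $W(\Omega)-W(\Omega-S_\pi)$. The maximum in (5) exists by Lemma 3.1 and weak compactness.

*The maximizers.* Let $J$ be the set of treatments used by a maximizer. If $|J|=1$, the maximizer is a shell allocation. For $|J|\ge2$ we check the hypotheses of Theorem 3.3 for $\mathcal U(t)=W(\Omega-S(t))$, where $t_k=0$ outside $J$.

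By the Woodbury identity,
$$\Omega-S(t)=\Omega_{\cdot J}\,\Gamma(t)\,\Omega_{J\cdot},\qquad\Gamma(t)=\big(\Omega_{JJ}+\operatorname{diag}(t_J)^{-1}\big)^{-1}.$$
Thus $\mathcal U(t)=Eh(\zeta)$, where $\zeta\sim N(0,\Gamma(t))$ and
$$h(\zeta)=\int\max_k\big(\alpha_k+\sqrt a\,(\Omega_{\cdot J}\zeta)_k\big)\,H(da).$$
The function $h$ is convex and Lipschitz, and $\Gamma(t)$ is positive definite. Differentiating the normal density shows that $\mathcal U$ is smooth. Since $\Gamma(t)$ increases with $t$ in the order $\preceq$, Jensen's inequality gives $\nabla\mathcal U\ge0$.

The rows of $\Omega_{JJ}$ are distinct. Hence $\lim_{x\to\infty}h(x\zeta)/x$ is not linear in $\zeta$, so $h$ is not affine and $Eh(\zeta)>h(0)$. The convex function $x\mapsto Eh(x\zeta)$ therefore has a positive derivative at $x=1$.

The derivative of $\Gamma(ct)$ at $c=1$ is $\Gamma\operatorname{diag}(t_J)^{-1}\Gamma$, which is positive definite. So $\Gamma(ct)\succeq(1+\delta(c-1))\Gamma(t)$ for some $\delta>0$ and all $c>1$ close to one. It follows that $\mathcal U(ct)$ has a positive derivative at $c=1$, and $\nabla\mathcal U\ne0$.

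Theorem 3.3 now shows that the maximizer is equivalent to a shell allocation. For nondegenerate $H$, no fixed allocation that uses two or more treatments has this property. ∎

### Proof of Proposition 5.2

Order the arms so that $s_1\le\dots\le s_K$. By (4),
$$\eta(s_k)\ge\sum_{j\le k}\int\psi(as_j)\,d\mu_j^\pi=k.$$
Equation (14) holds for any $K$ and gives the upper bound.

For sharpness, let $\kappa=K(1+\epsilon)$ and let $H$ be uniform on $\{N^{-1},\dots,N^{-K}\}$. Give level $N^{-k}$ to treatment $k$, so that $s_k=N^k/\epsilon$. As $N\to\infty$,
$$\eta(s_k)\to1+(k-1)(1+\epsilon).$$
By (14), a fixed allocation that makes every $s_k$ at least as small needs a factor of at least $\sum_k1/\eta(s_k)$. Let $N\to\infty$ and then $\epsilon\downarrow0$. ∎
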